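# Undecidability of the Equilibrium Selected by OGDA in Matrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic Gradient Descent Ascent (OGDA) converges linearly in every zero-sum matrix game, including games with many equilibria (Wei et al., 2021). Without constraints, its limit is the equilibrium nearest to the starting point. Over the simplex, no description of the limit is known.

We show that no effective description exists. It is **undecidable** whether the limit of OGDA gives positive probability to a specified action. This holds for rational matrices of one fixed size, from the uniform initialization, and with the learning rate that guarantees linear convergence. We also determine how small such a hidden computation must be. In every matrix game, the probability placed outside the support of the limit is at most $(2\eta^2L^2+o(1))^t$, where $\eta$ is the learning rate and $L$ is the norm of the matrix. This rate involves no condition number, and its base is optimal up to a universal constant.

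## 1 Introduction

Wei, Lee, Zhang and Luo (2021) proved that the last iterate of OGDA approaches the equilibrium set of any matrix game exponentially fast. Unlike their result for multiplicative weights, this theorem does not assume that the equilibrium is unique. It therefore raises a question: *which equilibrium does OGDA select?*

There are reasons to expect a simple answer. The equilibria form a polytope described by a linear program. The update is piecewise affine and has a quadratic Lyapunov function. In unconstrained bilinear games, the limit is the orthogonal projection of the starting point onto the equilibrium set (de Montbrun and Renault, 2022). One would expect at least to be able to compute which actions the limit uses.

Our first result (Theorem 4) is that this is impossible. We convert any Turing machine into a matrix game in which OGDA simulates the machine while it converges. If the machine runs forever, OGDA converges to a fixed, known equilibrium. If the machine halts, OGDA converges to an equilibrium that uses an action absent from the known one.

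The simulation exploits optimism. Reusing the previous gradient makes OGDA a second-order recurrence, which has rapidly decaying modes in addition to the familiar slow rotations. These modes play no role in convergence proofs. Combined with the projection, they can carry out arbitrary computations.

Our second result (Theorem 5) shows that the rapid decay is unavoidable. However slowly OGDA converges in a given game, the actions outside the support of its limit disappear at a rate that depends only on $\eta L$. Our construction attains this rate up to a constant in the base. In particular, these actions need not disappear in finite time.

## 2 Related Work

**Last-iterate convergence and selection.** OGDA goes back to Popov (1980). After Wei et al. (2021), Cai et al. (2022) obtained tight game-independent rates, and Anagnostides and Sandholm (2024) gave a smoothed analysis of the linear rate. These results do not identify the limit. De Montbrun and Renault (2022) identify it in the unconstrained case, and Leal (2026) studies how the selected equilibrium depends on the solver.

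**Computation by learning dynamics.** The closest undecidability result is due to Andrade, Frongillo and Piliouras (2022). They show that continuous-time replicator dynamics is Turing complete in matrix games that are not required to be zero-sum. For its discretization they simulate only time-bounded machines. Our result concerns a discrete algorithm in zero-sum games, where linear convergence is guaranteed.

At the level of polynomial space, the solution found by Dantzig's simplex rule is hard to predict (Fearnley and Savani, 2015), and so is online gradient descent (Chatziafratis et al., 2019). Encoding machines by piecewise affine maps is standard (Koiran et al., 1994; Siegelmann and Sontag, 1995), and Lemma 2 is an instance of it. Our contribution is to realize such a map inside a convergent run of OGDA.

**Identification of the support.** Lu and Yang (2023) and Díaz et al. (2026) study active-set identification for primal-dual methods without strict complementarity. A recent preprint (arXiv:2612.41255) shows that, on linear programs, the primal iterates of the primal-dual hybrid gradient method (PDHG) acquire exactly the zero pattern of their limit in finite time. We show that the analogous statement is false for OGDA, and Theorem 5 gives its replacement.

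## 3 Notations and Preliminaries

We consider $\min_x\max_y x^\top Gy$ over a product $\mathcal Z$ of two simplices, with equilibrium set $\mathcal Z^*$. Write $z=(x,y)$, $F(z)=(Gy,-G^\top x)$ and $L=\|G\|$. Norms are Euclidean for vectors and operator norms for matrices.

**OGDA.** Starting from $\hat z_1=z_0$, the algorithm computes
$$z_t=\Pi_{\mathcal Z}\big(\hat z_t-\eta F(z_{t-1})\big),\qquad \hat z_{t+1}=\Pi_{\mathcal Z}\big(\hat z_t-\eta F(z_t)\big).$$
We always assume $\eta L\le 1/8$, and we call $-\eta F(z_t)$ the *force* at time $t$. Projection onto a simplex has the form $v\mapsto[v-\tau\mathbf 1]_+$ for a *threshold* $\tau$. Adding a multiple of $\mathbf 1$ to one player's force therefore has no effect.

**Lemma 1** (Wei et al., 2021: Lemma 1, Theorem 5 and the proof of Theorem 8). *For every $z^*\in\mathcal Z^*$, the quantity*
$$\Theta_t(z^*)=\|\hat z_t-z^*\|^2+\tfrac1{16}\|\hat z_t-z_{t-1}\|^2$$
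*is non-increasing in $t$. Moreover, $\min_{z^*\in\mathcal Z^*}\Theta_t(z^*)$ tends to zero geometrically.*

It follows that, for $s\ge t$,
$$\max\{\|\hat z_s-z^*\|,\ \|z_s-z^*\|\}\le5\sqrt{\Theta_t(z^*)}.\tag{1}$$
Hence both sequences converge geometrically to a single equilibrium $z_\infty=(x_\infty,y_\infty)$. For rational data, (1) also lets us compute $z_\infty$ to any prescribed accuracy.

**Other notations.** For a sequence $(p_t)$ of scalars or vectors, define
$$(\mathsf Dp)_t=p_t-2p_{t+1}+p_{t+2},\qquad(\mathsf Qp)_t=p_{t-1}-2p_t,$$
$$(\mathsf Vp)_t=2(\mathsf Qp)_t-(\mathsf Qp)_{t-1}=-p_{t-2}+4p_{t-1}-4p_t.$$
We will use the following fact, which follows from the $LDL^\top$ decomposition and the four-square theorem.

> $(\ast)$ Every rational positive semidefinite $d\times d$ matrix equals $\sum_{i=1}^{4d}f_if_i^\top$ for some $f_i\in\mathbb Q^d$.

## 4 Undecidability Results for OGDA

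We first put the halting problem into a convenient form. A *program* is an $N$-periodic sequence of matrices $A_k\in\mathbb Q^{n\times n}$ whose last rows are zero. Its run from $h_0$ is
$$h_{k+1}=A_kh_k+|h_{k,1}|\,e_n.\tag{2}$$

**Lemma 2.** *There are a program with $N\ge3$ and an algorithm that converts any Turing machine into a rational $h_0\in[0,1]^n$, such that the machine halts if and only if $h_{k,1}>0$ for some multiple $k$ of $N$.*

We fix this program from now on. To see how OGDA might execute it, give the row player $m$ actions called *gates* and $K$ *neutral* actions, which feel no force. Let the column strategy move in $d$ directions called *registers*. Couple the two by a matrix $B$ with rows $b_i^\top$, so that register values $v$ exert the force $Bv$ on the gates and gate weights $u$ exert the force $-B^\top u$ on the registers.

We look for runs in which the projection defining $x_t$ is the only nonlinear operation. Write the register part of $\hat y_t$ as $r_t=p_t-p_{t+1}$. The register part of $y_t$ is then
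$$2r_t-r_{t-1}=(\mathsf Qp)_{t+1}-(\mathsf Qp)_t.\tag{3}$$
So we may take the gate part of $\hat x_t$ to be $B(\mathsf Qp)_t$, up to a common shift. With $u_t$ denoting the gate part of $x_t$, OGDA becomes
$$u_{t,i}=\big[\langle b_i,(\mathsf Vp)_t\rangle-\tau_t\big]_+,\qquad\tau_t=\frac1K\sum_iu_{t,i},\qquad(\mathsf Dp)_t=B^\top u_t.\tag{4}$$

There are two obstacles to computing with (4).

- The learning rate forces $B$ to be small. We compensate with rapid decay. If $p_{t-2}$ is much larger than $p_t$, then a gate reads a signal much larger than the one it must overwrite.
- The zero-sum structure forces every gate to read and write through the same vector $b_i$. The unwanted writes must be cancelled exactly, since any lasting residue would eventually swamp the decaying computation.

The next lemma overcomes both.

**Lemma 3.** *There is a rational $c_0>0$ with the following property. Let $\sigma\in(0,1]$ be rational and put $\lambda=c_0\sigma^2$. There are integers $d,m$ and a number $c>0$ such that, for every large $K$, some $B\in\mathbb Q^{m\times d}$ with $\|B\|\le\sigma$ satisfies the following. For every rational $h_0\in[0,1]^n$, the system (4) for $t\ge1$ has a rational solution, computable from $h_0$, such that:*

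1. *$\|p_t\|\le10^{-4}\lambda^t$ for $t\ge0$;*
2. *$\langle b_i,(\mathsf Qp)_t\rangle\ge c\lambda^t$ for all $i$, and $\sum_iu_{t,i}\ge c\lambda^t$, for $t\ge1$;*
3. *$u_{t,1}>0$ if and only if $t=8k+6$, where $N$ divides $k$ and $h_{k,1}>0$.*

We call gate 1 the *alarm*. It remains to steer OGDA from the uniform point exactly onto this trajectory, and to let the alarm leave a permanent trace. This gives our main result.

**Theorem 4.** *Fix a rational $\eta\in(0,1/8]$. There are an integer $M$, a rational strategy pair $z^*=(x^*,y^*)$ with $y_1^*=0$, and an algorithm that converts any Turing machine into a matrix $G\in\mathbb Q^{M\times M}$ with $\|G\|\le1$ and $z^*\in\mathcal Z^*$, such that OGDA started from the uniform strategies behaves as follows.*

- *If the machine does not halt, then $z_\infty=z^*$.*
- *If the machine halts, then $y_{\infty,1}>0$.*

*In particular, it is undecidable whether a given action belongs to the support of $z_\infty$, and whether $z_\infty$ equals a given equilibrium.*

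The proofs are in Appendices A–C. We note three consequences and one limitation.

First, $y_{\infty,1}>0$ can be certified by (1) whenever it holds. The support problem is thus complete for the recursively enumerable sets.

Second, no computable positive function of $G$ bounds the smallest positive entry of $z_\infty$ from below. Such a bound, together with (1), would decide the support.

Third, the map $G\mapsto z_\infty$ is not defined by any first-order formula over the real field with rational coefficients, since the theory of the real field is decidable. In particular, OGDA does not select its limit by minimizing such a semialgebraic criterion over $\mathcal Z^*$, even one that depends on $G$.

The limitation is that the theorem concerns exact arithmetic and games with several equilibria. Both restrictions are inherent: the limit can always be approximated, and a unique equilibrium can be found by linear programming. We have not tried to make $M$ small.

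## 5 Identification Results for OGDA

Let $m_t$ be the total probability that $z_t$ places on actions outside the support of $z_\infty$. Lemma 1 bounds $m_t$ by a geometric sequence whose ratio can be arbitrarily close to one. In our construction, $m_t$ decays far faster. This turns out to hold in every game.

The reason is that these probabilities, and the multipliers of their constraints, are nonnegative, so they cannot cancel in a generating function. Skew-symmetry bounds that generating function along a long interval of the positive real axis, and this forces rapid decay.

**Theorem 5.** *In every matrix game and from every initialization, OGDA with $\eta L\le1/8$ satisfies*
$$\limsup_{t\to\infty}m_t^{1/t}\le2\eta^2L^2\le\tfrac1{32}.$$
*Conversely, there is a universal $c_1>0$ such that, for every rational $\eta\in(0,1/8]$, some game with $L\le1$ has $\lim_tm_t^{1/t}=c_1\eta^2$ from the uniform initialization.*

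The proof is in Appendix D. It assumes neither uniqueness nor strict complementarity. The statement is asymptotic, and the time at which the fast decay begins depends on the game.

## Appendix A. Proof of Lemma 2

Fix a universal two-counter machine (Minsky, 1967), so that any Turing machine is effectively encoded in the initial counter values. Make its halting instruction absorbing. Store the constant 1, the indicator vector of the current instruction, and the numbers $s_j=2^{-n_j}$, where $n_1,n_2$ are the counters.

The bit "counter $j$ is zero" equals $[2s_j-1]_+$. The product of a bit $b$ and a number $s\in[0,1]$ equals $[b+s-1]_+$. The next instruction bits, and the bits $\mathrm{inc}_j$ and $\mathrm{dec}_j$ that say how counter $j$ changes, are sums of such products. The new value of $s_j$ is
$$s_j+\mathrm{dec}_j\,s_j-\tfrac12\,\mathrm{inc}_j\,s_j.$$
Since $[a]_+=(a+|a|)/2$, one machine step is a fixed composition of rational linear maps and absolute values.

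Recursion (2) evaluates an absolute value in three stages: copy the argument to coordinate 1, wait one stage, and copy coordinate $n$ to a scratch coordinate. All stored values are kept in coordinates $2,\dots,n-1$. A final stage updates the stored configuration and copies the halting bit to coordinate 1. Let $N$ be the total number of stages. ∎

## Appendix B. Proof of Lemma 3

Put $T=8N$. Let $\mathbb R^d$ be the orthogonal sum of a *clock space* $\mathbb R^{4T}$ and $N$ *blocks* $\mathbb R^n$. Let $I_k:\mathbb R^n\to\mathbb R^d$ be the inclusion of block $k\bmod N$.

We choose rational parameters in the order $\lambda,\mu,\delta,1/K$, each small in terms of its predecessors. Write
$$\varepsilon=\frac1{K+8d},\qquad\theta=8d\,\varepsilon,$$
and assume $\theta\le\mu$. The solution will be $p_t=c_t+\delta w_t$, where $c_t$ is a clock and $w_t$ carries the data.

### B.1 The clock

Define a $T$-periodic function by $\gamma(0)=6$, $\gamma(\pm1)=2$, $\gamma(\pm2)=9\lambda$, and $\gamma(k)=1$ for all other residues. For $\lambda\le1/9$, the circulant matrix $(\gamma(s-t))$ is the all-ones matrix plus a strictly diagonally dominant matrix with positive diagonal. It is therefore positive definite. By $(\ast)$, it is the Gram matrix of $T$ linearly independent rational vectors $\pi_t$ in the clock space. Extend them periodically and set $c_t=\lambda^t\pi_t$.

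With $k=t-s$, expansion gives
$$\langle(\mathsf Dc)_s,(\mathsf Qc)_t\rangle=\lambda^{s+t-1}H(k),\qquad\langle(\mathsf Dc)_s,(\mathsf Vc)_t\rangle=\lambda^{s+t-2}\big(2\lambda H(k)-H(k-1)\big),$$
where
$$H(k)=\gamma(k-1)-2\lambda\big(\gamma(k)+\gamma(k-2)\big)+O(\lambda^2).$$
Thus $H(k)=3\lambda+O(\lambda^2)$ for $k\equiv-1,3\pmod T$, and $H(k)\ge1-O(\lambda)$ otherwise. Also $H(0)=2+O(\lambda)$ and $H(4)=1+O(\lambda)$. Hence $2\lambda H(k)-H(k-1)$ equals $\lambda+O(\lambda^2)$ for $k\equiv0$, equals $-\lambda+O(\lambda^2)$ for $k\equiv4$, and is at most $-1+O(\lambda)$ otherwise. For small $\lambda$ we conclude that
$$\langle(\mathsf Dc)_s,(\mathsf Qc)_t\rangle>0,\qquad\langle(\mathsf Dc)_s,(\mathsf Vc)_t\rangle\ \begin{cases}>0&s\equiv t\pmod T,\\<0&\text{otherwise.}\end{cases}\tag{5}$$

Define the $T$-periodic matrices
$$P_t=\frac{(\mathsf Dc)_t(\mathsf Dc)_t^\top}{\langle(\mathsf Dc)_t,(\mathsf Vc)_t\rangle}.$$
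They are positive semidefinite and satisfy $P_t(\mathsf Vc)_t=(\mathsf Dc)_t$. Moreover, $\operatorname{tr}P_t=6\lambda+O(\lambda^2)\le7\lambda$. Fix $c_0\le1/(12T)$ small enough that all of this holds for $\lambda\le c_0$, and take $\lambda=c_0\sigma^2$.

Over one period, the vectors $(\mathsf Vc)_t=-\lambda^{t-2}(\pi_{t-2}-4\lambda\pi_{t-1}+4\lambda^2\pi_t)$ are linearly independent, again by diagonal dominance. So there are $T$-periodic rational clock vectors $g_s$ with
$$\langle g_s,(\mathsf Vc)_t\rangle=\begin{cases}0&s\equiv t\pmod T,\\-\lambda^t&\text{otherwise,}\end{cases}\qquad\langle g_s,(\mathsf Qc)_t\rangle>0.\tag{6}$$
The inequality follows from the equalities, because $(\mathsf Qc)_t=-\sum_{k\ge1}2^{k-1}(\mathsf Vc)_{t+k}$.

A gate whose clock component is a positive multiple of $(\mathsf Dc)_s$ will be on at times $t\equiv s$ and off otherwise. With $g_s$ in place of $(\mathsf Dc)_s$, it will sit at its threshold at times $t\equiv s$, so that the data decide whether it fires.

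### B.2 Correction sequences

A gate of the second kind writes a multiple of $g_s$ into the clock space when it fires. We now prepare the removal of this disturbance.

**Claim.** For each $k$ there is a rational clock-space sequence $j^k$, supported on $8k\le t\le8k+3$, whose residual
$$\bar\jmath^{\,k}_t=(\mathsf Dj^k)_t-P_t(\mathsf Vj^k)_t$$
satisfies
$$\bar\jmath^{\,k}_t=g_t\quad(8k-2\le t\le8k),\qquad\langle\bar\jmath^{\,k}_t,(\mathsf Vc)_t\rangle=0\quad\text{for all }t.\tag{7}$$

*Proof.* The first three equations successively determine $j^k_{8k}$, $j^k_{8k+1}$ and $j^k_{8k+2}$. Orthogonality at these three times follows from (6). The residual vanishes outside $[8k-2,8k+5]$, so five conditions remain:
$$\langle(\mathsf Dj^k)_t,(\mathsf Vc)_t\rangle-\langle(\mathsf Vj^k)_t,(\mathsf Dc)_t\rangle=0\qquad(8k+1\le t\le8k+5).$$
With $e=8k+3$, these are affine equations in $j^k_e$ whose coefficient vectors are
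$$(\mathsf Vc)_{e-2},\quad-2(\mathsf Vc)_{e-1},\quad(\mathsf Vc)_e+4(\mathsf Dc)_e,\quad-4(\mathsf Dc)_{e+1},\quad(\mathsf Dc)_{e+2}.$$
Expand them in the independent vectors $c_{e-4},\dots,c_{e+4}$. Their lowest indices are $e-4$, $e-3$, $e-2$, $e+1$ and $e+2$, which are distinct. The five vectors are therefore independent, and a rational solution exists. ∎

The conditions are periodic, so we may take $j^{k+N}_{t+T}=j^k_t$.

### B.3 The data

From here on, constants in $O(\cdot)$ may depend on the program and on $\lambda$, but not on $\mu,\delta,K$ or $h_0$.

Let $\rho_s=(-1)^{\lfloor s/2\rfloor}\mu^s$ for $0\le s\le8$, and $\rho_s=0$ otherwise. Define
$$w_t=\sum_{k\ge0}\mu^{8k}\big(\rho_{t-8k}\,I_kh_k+\mu^8h_{k,n}\,j^k_t\big).$$
We require $\mu^8(1+\max_k\|A_k\|)\le\lambda^8$. Then $\lambda^{-t}\|w_t\|$ is bounded uniformly in $t$ and $h_0$.

Fix $t=8k+s$ with $k\ge0$ and $1\le s\le8$, and put $\phi=|h_{k,1}|$. Substituting (2) gives
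$$\begin{aligned}\mu^{-8k}(\mathsf Vw)_t&=Xh_k+\phi\,\xi+(\text{a vector in block }k-1),\\\mu^{-8k}\big[(\mathsf Dw)_t-P_t(\mathsf Vw)_t\big]&=Yh_k+\phi\,\psi,\end{aligned}\tag{8}$$
where
$$\begin{aligned}X&=(\mathsf V\rho)_sI_k+\mu^8(\mathsf V\rho)_{s-8}I_{k+1}A_k+\mu^8(\mathsf Vj^k)_t\,e_n^\top,\\Y&=(\mathsf D\rho)_sI_k+\mu^8(\mathsf D\rho)_{s-8}I_{k+1}A_k+\mu^8\,\bar\jmath^{\,k}_t\,e_n^\top,\\\xi&=\mu^8(\mathsf V\rho)_{s-8}I_{k+1}e_n+\mu^{16}(\mathsf Vj^{k+1})_t,\\\psi&=\mu^8(\mathsf D\rho)_{s-8}I_{k+1}e_n+\mu^{16}\,\bar\jmath^{\,k+1}_t.\end{aligned}$$
These four objects depend only on $t\bmod T$.

**The nonlinear part.** For $s\le5$ we have $\xi=\psi=0$, and we set $\kappa=\kappa'=0$ and $\alpha=\beta=0$.

For $s\ge6$, the clock terms of $X$ and $Y$ vanish. Since $A_k$ has zero last row, the columns of $X$ and $Y$ are then orthogonal to $\xi$ and $\psi$. Define
$$\kappa=\frac{\mu^s}\lambda,\qquad\beta=\frac\psi\kappa,\qquad\kappa'=(1+\varepsilon)\kappa-\langle\beta,\xi\rangle,\qquad\alpha=\frac{\kappa'}{(\mathsf V\rho)_s}\,I_ke_1.$$
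For small $\mu$ we have $\|\psi\|\le3\mu^8$ and $\|\xi\|\le5\mu^8$. Therefore
$$\|\beta\|\le3\lambda,\qquad|\langle\beta,\xi\rangle|\le\kappa/2,\qquad\kappa'=O(\mu^s),\qquad\|\alpha\|=O(\mu^2).\tag{9}$$
By (7), the clock component of $\beta\pm\alpha$ is a positive multiple of $g_t$. With $\Lambda=\delta\mu^{8k}$, equations (6) and (8) give
$$\langle\beta\pm\alpha,(\mathsf Vp)_t\rangle=\Lambda\big(\langle\beta,\xi\rangle\phi\pm\kappa'h_{k,1}\big).\tag{10}$$

**The linear part.** For every $s$, let $Y'=Y-\kappa\alpha e_1^\top$. The three summands of $X$ and $Y$ lie in mutually orthogonal spaces, so
$$\begin{aligned}X^\top Y'={}&(\mathsf V\rho)_s(\mathsf D\rho)_s\,I+\mu^{16}(\mathsf V\rho)_{s-8}(\mathsf D\rho)_{s-8}\,A_k^\top A_k\\&+\mu^{16}\langle(\mathsf Vj^k)_t,\bar\jmath^{\,k}_t\rangle\,e_ne_n^\top-\kappa\kappa'\,e_1e_1^\top.\end{aligned}$$
This matrix is symmetric. Its first coefficient is $4\mu(1+O(\mu))$ for $s=1$. For $s\ge2$ it is $\mu^{2s-2}(1+O(\mu))$, because $\rho_{s-2}$ and $\rho_s$ have opposite signs. All other terms are $O(\mu^{2s})$. Hence $X^\top Y'\succeq\frac12\mu^{2s-1}I$ for small $\mu$, while $\|Y'\|=O(\mu^s)$.

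Borrowing the multisecant formula of quasi-Newton methods (Schnabel, 1983), put
$$R_t=Y'(X^\top Y')^{-1}Y'^\top.$$
This matrix is rational and positive semidefinite, with $\|R_t\|=O(\mu)$ and $R_tX=Y'$. The columns of $Y'$ are orthogonal to $\xi$, to block $k-1$, and, by (7), to $(\mathsf Vc)_t$. So $R_t(\mathsf Vp)_t=\Lambda Y'h_k$. Together with (8) and $P_t(\mathsf Vc)_t=(\mathsf Dc)_t$, this yields
$$(\mathsf Dp)_t=(P_t+R_t)(\mathsf Vp)_t+\Lambda\kappa\big(\phi\,\beta+h_{k,1}\,\alpha\big).\tag{11}$$

### B.4 The gates

For each residue $t\bmod T$, choose a positive rational multiple $\bar b$ of $(\mathsf Dc)_t$ such that $8d\,\bar b\bar b^\top=\chi P_t$ with $1-\mu\le\chi\le1$. By $(\ast)$, there are rational vectors $f_1,\dots,f_{4d}$ with
$$2\sum_if_if_i^\top=R_t+\big(1-(1-\theta)\chi\big)P_t.\tag{12}$$
They satisfy $\|f_i\|=O(\sqrt\mu)$. The gates of this residue are:

- $8d$ *linear gates*, with weights $\bar b\pm f_i$;
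- if $s\ge6$, two *threshold gates*, with weights $\theta\bar b+\beta\pm\alpha$.

By (9) and $\operatorname{tr}P_t\le7\lambda$, their squared norms sum to at most $12\lambda$ when $\mu$ is small. Hence $\|B\|^2\le12T\lambda\le\sigma^2$.

**Inequalities.** Fix $\mu$ small enough that the linear gates satisfy the sign conditions (5) in place of $(\mathsf Dc)_t$. The vectors $\beta\pm\alpha$ satisfy the strict sign conditions in (6). After division by the appropriate power of $\lambda$, these are finitely many strict inequalities, with margins independent of $K$.

Now take $\delta$ small and then $K$ large. The inequalities persist when $c$ is replaced by $p$ and $\theta\bar b$ is added to $\beta\pm\alpha$. Thus, for some $c'>0$ independent of $K$ and $h_0$, the following hold at every time $t\ge1$:

- every gate has $\langle b_i,(\mathsf Qp)_t\rangle\ge c'\lambda^t$;
- every gate of another residue has $\langle b_i,(\mathsf Vp)_t\rangle<0$;
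- every linear gate of residue $t$ has $\langle b_i,(\mathsf Vp)_t\rangle\ge c'\lambda^t$.

**Verification of (4).** Put
$$v=(\mathsf Vp)_t,\qquad u=\Lambda\kappa\phi,\qquad\tau_t=\theta\langle\bar b,v\rangle+\varepsilon u,$$
and define $u_t$ by the first equation of (4). For large $K$ we have $0\le\tau_t\le c'\lambda^t/2$. So the gates of other residues are off, and the linear gates of residue $t$ are on.

By (10), the two threshold gates have
$$\langle b_i,v\rangle-\tau_t=\Lambda\big(\langle\beta,\xi\rangle\phi\pm\kappa'h_{k,1}-\varepsilon\kappa\phi\big).$$
For the sign that matches $h_{k,1}$, this equals $u$. For the other sign it equals $\Lambda\phi\big(2\langle\beta,\xi\rangle-(1+2\varepsilon)\kappa\big)$, which is at most zero by (9). If $h_{k,1}=0$, both vanish. Consequently
$$\sum_iu_{t,i}=8d\big(\langle\bar b,v\rangle-\tau_t\big)+u=K\tau_t,$$
which is the second equation of (4). Moreover,
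$$B^\top u_t=\Big(8d(1-\theta)\bar b\bar b^\top+2\sum_if_if_i^\top\Big)v+u\big(\beta+\operatorname{sign}(h_{k,1})\,\alpha\big).$$
By (12) and (11), this equals $(\mathsf Dp)_t$, which is the third equation.

Let gate 1 be the "$+$" threshold gate of residue 6. This gives property 3. Finally, (4) is positively homogeneous, so multiplying $p$ and $u$ by a small rational constant gives properties 1 and 2. ∎

## Appendix C. Proof of Theorem 4

Apply Lemma 3 with $\sigma=\eta/2$. Throughout this appendix, strategies are multiplied by $M$. Thus each has total mass $M$, and the initial point is the all-ones vector.

### C.1 The game

Each player has three *layers* $0,1,2$ of *starters*, of sizes $n_0,n_1,n_2$. These sizes are chosen below, independently of $K$. The remaining actions are as follows.

- The row player has $m$ gates and $K$ neutral actions. This determines $M$.
- The column player has a *marker* (action 1), four actions for each of the $d$ registers, and enough neutral actions to make a total of $M$.

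The gates, the register actions and the marker form layer 3 of their respective players.

Let $E\in\mathbb Q^{M\times d}$ have, in column $i$, the entries $\frac12,\frac12,-\frac12,-\frac12$ on the actions of register $i$ and zeros elsewhere. Then $E^\top E=I$ and $E^\top\mathbf 1=0$.

We construct a matrix $W$ that vanishes on neutral rows and columns. Its gate–register block is that of $BE^\top$, and its alarm–marker entry is $-\eta/8$. The blocks joining layers with different numbers are chosen in C.3. All other entries are zero.

With $\mathbf 1_S$ denoting the indicator of the relevant player's starters, define $G$ by
$$-\eta G=W-\tfrac4M\mathbf 1_S\mathbf 1^\top+\tfrac4M\mathbf 1\mathbf 1_S^\top.$$
Up to multiples of $\mathbf 1$, which we discard, the two forces are
$$Wy-4\cdot\mathbf 1_S\qquad\text{and}\qquad-W^\top x-4\cdot\mathbf 1_S.$$
We will ensure the following property.

> **(S)** If all starters are zero and all coordinates are at most 2, then every starter feels a force of at most $-3$.

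Let $x^*$ be uniform on the neutral rows, and let $y^*$ be uniform on the neutral and register columns. At $z^*$, the force is negative on the starters and zero elsewhere. So $z^*$ is an equilibrium.

### C.2 The reference trajectory

Put $r_t=p_t-p_{t+1}$ and $\nu_t=\mathbf 1^\top B(\mathsf Qp)_t/(K+m)$. For $t\ge2$, define the following points, all of which vanish on the starters and the marker:

- $\hat x^\circ_t$ equals $B(\mathsf Qp)_t-\nu_t\mathbf 1$ on the gates and $M/K-\nu_t$ on the neutral rows;
- $x^\circ_t$ equals $u_t$ on the gates and $M/K-\tau_t$ on the neutral rows;
- $\hat y^\circ_t=y^*+Er_t$ and $y^\circ_t=y^*+E(2r_t-r_{t-1})$.

For large $K$, properties 1 and 2 of Lemma 3 show that these points are feasible and that $\hat x_t^\circ$ is positive on all gates. They also show that $\hat z_t^\circ$ and $z_t^\circ$ lie within $1/100$ of $z^*$.

By (3) and (4), the force at $z^\circ_t$ is $B\big((\mathsf Qp)_{t+1}-(\mathsf Qp)_t\big)$ on the gates and $E(r_{t+1}-r_t)$ on the register actions. On the marker it is $\eta u_{t,1}/8$.

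Suppose that $u_{t,1}=0$. Then OGDA maps $(\hat z^\circ_t,z^\circ_t)$ to $(\hat z^\circ_{t+1},z^\circ_{t+1})$. Indeed, both column projections have threshold zero, and the two row projections have thresholds $\nu_{t+1}-\nu_t$ and $\tau_{t+1}-\nu_{t+1}$. The starters remain zero by (S).

### C.3 Starting from the uniform point

We arrange the following forces at the first three times.

| | $t=0$ | $t=1$ | $t=2$ |
|---|---|---|---|
| gates | $0$ | $B(\mathsf Qp)_2-\frac MK\mathbf 1$ | $B((\mathsf Qp)_3-(\mathsf Qp)_2)$ |
| register actions | $0$ | $Er_2$ | $E(r_3-r_2)$ |
| marker | $-3$ | $-3$ | $-3$ |
| layer 2 | $0$ | $0$ | $\le-3$ |
| layer 1 | $0$ | $\le-3$ | $\le-3$ |
| layer 0 | $\le-3$ | $\le-3$ | $\le-3$ |

**These forces lead to the reference trajectory.** The number of non-neutral actions does not depend on $K$. So in each of the five projections that produce $z_1,\hat z_2,z_2,\hat z_3,z_3$, the neutral value is $1+O(1/K)$ and the threshold is $O(1/K)$. An action with force at most $-3$ is sent to zero.

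The table therefore determines all five points. They are rational, and their coordinates are at most 2. For $l\le2$, layer $l$ has the neutral value in $z_t$ when $t\le l$, and is zero when $t>l$.

For $t=2,3$, the gate part of $\hat z_t$ is $B(\mathsf Qp)_t+O(1/K)$. No gate is clipped here, by property 2 of Lemma 3. Thus, for each player, $\hat z_3$ and $\hat z^\circ_3$ have the same support, the same differences between supported coordinates, and the same total. Hence $\hat z_3=\hat z^\circ_3$, and the calculation in C.2 gives $z_3=z^\circ_3$.

**These forces can be realized.** For each player and each pair $l<k\le3$, let that player's layer $k$ receive a force equal to a vector $g^{kl}$ times the average value of the opponent's layer $l$. This specifies a rank-one block of $W$ with norm $\|g^{kl}\|/\sqrt{n_l}$. The twelve blocks so obtained are disjoint. Each also exerts a *reaction* on every action of the opponent's layer $l$. When all coordinates are at most 2, this reaction has magnitude at most $2\|g^{kl}\|_1/n_l$.

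Process $k=3,2,1$ in this order, for both players. For each $k$, process $l=k-1,\dots,0$, and choose $g^{kl}$ so that the force on layer $k$ at the known point $z_l$ agrees with the table. This is possible because layer $l$ has value at least $1/2$ in $z_l$. Later choices do not spoil the agreement: layers below $l$ vanish in $z_l$, and the blocks chosen for smaller $k$ do not touch this layer.

For each action, we have solved a triangular system of size at most three, with diagonal entries at least $1/2$ and all entries at most 2. So, provided the total reaction on each action of layer $k$ has magnitude at most 1, the entries of $g^{kl}$ are bounded by a constant depending only on $m$ and $d$. Layer 3 receives no reaction. Choosing $n_2$, then $n_1$, then $n_0$ large therefore ensures, inductively, that:

- the total reaction on every starter has magnitude at most 1;
- the norms of the twelve blocks sum to at most $\eta/8$.

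Whenever the layers below a starter vanish, its force is at most $-4+1$. This proves the inequalities in the table, and also (S). Finally, for large $K$,
$$\|\eta G\|\le\frac\eta2+\frac\eta8+\frac\eta8+8\sqrt{\frac{n_0+n_1+n_2}M}\le\eta.$$

All parameters are uniform in $h_0\in[0,1]^n$, so they can be fixed once and for all. Only the vectors $g^{kl}$ depend on the Turing machine, and they are rational and computable.

### C.4 The two outcomes

If the machine does not halt, the alarm never fires, by Lemmas 2 and 3. OGDA follows the reference trajectory from time 3 on and converges to $z^*$.

If the machine halts, OGDA follows the reference trajectory up to the first alarm, at some time $t_0\ge6$. Applying (1) with $t=4$ shows that all iterates from time 4 on lie within $1/10$ of $z^*$. Hence the neutral and register actions stay positive, all coordinates are at most 2, and all thresholds have magnitude at most $1/5$. By (S) and induction, the starters stay zero.

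Consider an update $\hat y_t\to\hat y_{t+1}$ with $t\ge4$ and threshold $\tau$. Let $K'$ be the number of neutral and register columns. The forces on these columns sum to zero, so conservation of mass shows that the marker changes by $\Delta=K'\tau$. The projection formula gives $\Delta\ge\eta x_{t,\mathrm{alarm}}/8-\tau$. Together these imply
$$\Delta\ \ge\ \frac{K'}{K'+1}\cdot\frac\eta8\,x_{t,\mathrm{alarm}}\ \ge\ 0.$$
Thus $\hat y_{t,1}$ is non-decreasing for $t\ge4$, and it increases strictly at time $t_0$. Hence $y_{\infty,1}>0$. ∎

## Appendix D. Proof of Theorem 5

For the converse, take a non-halting machine in Theorem 4. For $t\ge3$ we have $m_t=\frac1M\sum_iu_{t,i}$, which is of order $\lambda^t$ by (4) and Lemma 3. Here $\lambda=c_0\eta^2/4$, so we may take $c_1=c_0/4$.

We now prove the upper bound. The notation below is local to this appendix. Put $\sigma=\eta L$, which we may assume is positive.

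**Step 1: $z_{t+1}\le2\hat z_{t+1}$ coordinatewise.** For one player, write $\hat x'=[\hat x+a-\tau\mathbf 1]_+$ and $x'=[\hat x'+a-\tau'\mathbf 1]_+$. Then
$$\sum_i[\hat x'_i+a_i-\tau]_+\ \ge\sum_{i:\,\hat x'_i>0}(2\hat x'_i-\hat x_i)\ \ge\ 1,$$
so $\tau'\ge\tau$. Since $a_i-\tau\le\hat x'_i$, we obtain $x'_i\le2\hat x'_i$.

**Step 2: localization.** Thresholds depend continuously on the point being projected. So, for large $t$, both $z_t$ and $\hat z_t$ are positive on the support of $z_\infty$, and both vanish on the actions that are not best responses to $z_\infty$. Let $J$ be the set of best responses outside the support. If $J$ is empty, we are done.

Let $\mathcal H$ be the space of vectors supported on best responses and having zero sum for each player. Let $\mathcal V\subseteq\mathcal H$ consist of those supported on the support of $z_\infty$. The orthogonal complement $\mathcal U$ of $\mathcal V$ in $\mathcal H$ has the basis
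$$g_i=e_i-(\text{the uniform distribution on that player's support}),\qquad i\in J.$$
Let $C$ be the cone generated by the $g_i$, and let $C^*\subseteq\mathcal U$ be its dual cone. Since $\langle g_i,g_j\rangle\ge0$, we have $C\subseteq C^*$. On $C^*$, the linear functional $\ell=\langle\sum_ig_i,\cdot\rangle$ is at least a positive constant times the norm.

Let $S$ be the compression of the linear map $\eta F$ to $\mathcal H$. It is skew-symmetric with $\|S\|\le\sigma$, and $F(z_\infty)\perp\mathcal H$. Decompose
$$w_t=z_t-z_\infty=v_t+u_t,\qquad\hat w_t=\hat z_t-z_\infty=\hat v_t+\hat u_t$$
along $\mathcal V\oplus\mathcal U$. The coordinates of $u_t$ in the basis $(g_i)$ are the probabilities $z_{t,i}$, and likewise for $\hat u_t$. For $i\in J$, the projection of $e_i$ onto $\mathcal H$ lies in $C^*$. Projecting the updates onto $\mathcal H$ and using Step 1, we obtain for large $t$
$$\hat w_{t+1}=\hat w_t-Sw_t+n_t,\qquad v_{t+1}=2\hat v_{t+1}-\hat v_t,\tag{13}$$
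$$n_t\in C^*,\qquad u_t\in C,\qquad2\hat u_t-u_t\in C.\tag{14}$$

Let $\mathcal V_0$ be the largest $S$-invariant subspace of $\mathcal V$. Its orthogonal complement in $\mathcal H$ is $S$-invariant and contains $\mathcal U$. Projecting (13) onto that complement leaves $u_t,\hat u_t,n_t$ unchanged, so we may assume $\mathcal V_0=0$.

Put $E_t=\|\hat w_t\|+\|w_t\|$. Then $m_t=O(E_t)$.

**Step 3: the nonnegative quantities control the state.** We claim that, for some $k_0$,
$$E_t=O\Big(\sum_{k=0}^{k_0}\big(\|\hat u_{t+k}\|+\|n_{t+k}\|\big)\Big).\tag{15}$$
By (14), $\|u_t\|=O(\|\hat u_t\|)$. The equations (13) are linear and finite-dimensional. So it suffices to show that a solution of (13) with $u=\hat u=n=0$ on a long enough window starts from zero.

Such a solution is an orbit of the linear map $(\hat v,v)\mapsto(\hat v-Sv,\hat v-2Sv)$ that stays in $\mathcal V^2$. The subspaces of points whose orbits stay there for $k$ steps decrease with $k$, and they stabilize at an invariant subspace. If that subspace were nonzero, its complexification would contain an eigenvector with some eigenvalue $\omega$, so that
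$$Sv=(1-\omega)\hat v,\qquad\omega v=(2\omega-1)\hat v.$$
If $v=0$, these equations force $\hat v=0$. So $v\ne0$, and therefore $\omega\ne1/2$. Then $\hat v$ is a multiple of $v$, and $v$ is an eigenvector of $S$. Its real and imaginary parts span a nonzero $S$-invariant subspace of $\mathcal V$, contradicting $\mathcal V_0=0$. This proves (15).

**Step 4: generating functions.** Let $R$ be the radius of convergence of $\sum_tE_t\zeta^t$. By Lemma 1, $R>1$. Suppose for contradiction that $R<1/(2\sigma^2)$.

Fix a large $s$ and $\zeta\in[\frac{1+R}2,R)$. The constants below are independent of both. Put
$$W=V+U=\sum_{k\ge0}w_{s+k}\zeta^k,\qquad\hat W=\hat V+\hat U=\sum_{k\ge0}\hat w_{s+k}\zeta^k,\qquad N=\sum_{k\ge0}n_{s+k}\zeta^{k+1}.$$
Then (13) becomes
$$(\zeta-1)\hat W+N=\zeta SW-\hat w_s,\qquad V=(2-\zeta)\hat V+(v_s-2\hat v_s).\tag{16}$$

Take the inner product of the first equation with $\hat V$. Using the second equation and skew-symmetry, we get
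$$\|\hat V\|\le\frac{\zeta\sigma}{\zeta-1}\|U\|+O(E_s),\qquad\text{and hence}\qquad\|W\|=O(\|U\|+E_s).$$

Next take its inner product with $W$. By (14), we have $\langle W,N\rangle=\langle U,N\rangle\ge0$ and $\langle U,\hat U\rangle\ge\frac12\|U\|^2$. Therefore
$$\tfrac12\|U\|^2\le(\zeta-2)\|\hat V\|^2+O\big(E_s\|U\|+E_s^2\big)\le R\sigma^2\|U\|^2+O\big(E_s\|U\|+E_s^2\big),$$
where the last step uses $\zeta(\zeta-2)\le(\zeta-1)^2$. Since $R\sigma^2<1/2$, it follows that $\|U\|=O(E_s)$, and so $\|W\|=O(E_s)$.

The $\mathcal U$-component of (16) now gives $(\zeta-1)\hat U+N=O(E_s)$. Every term in these two series lies in $C^*$, so applying $\ell$ yields
$$\sum_{k\ge0}\big(\|\hat u_{s+k}\|+\|n_{s+k}\|\big)\zeta^k=O(E_s).$$
Use (15) and let $\zeta\uparrow R$. For some constant $C_0>1$ and all large $s$, we obtain
$$\sum_{k\ge0}E_{s+k}R^k\le C_0E_s.$$

We conclude by the standard argument of Datko (1970). The tails $\Gamma_s=\sum_{t\ge s}E_tR^t$ are finite and satisfy $\Gamma_s\le C_0(\Gamma_s-\Gamma_{s+1})$. So $\Gamma_s$ decays geometrically, and hence so does $E_sR^s$. This contradicts the definition of $R$.

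Therefore $R\ge1/(2\sigma^2)$, and $\limsup_tm_t^{1/t}\le1/R\le2\eta^2L^2$. ∎
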